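# A Short Proof of the $\mathcal H_2$-Error Formula for Semistable Distributed Parameter Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziemann and Zhou expressed the $\mathcal H_2$-error of a model reduction through the trace of a semistability Gramian, and showed that this Gramian solves a Lyapunov equation. Their theorem concerns exponentially semistable systems on separable Hilbert spaces with bounded input and output operators, and reductions that intertwine the generators and preserve the equilibria. We give a short, self-contained proof. One elementary decay estimate produces the Gramian, and both conclusions follow by multiplying its defining integral on the left by a bounded operator and on the right by the adjoint. The Hilbert–Schmidt hypothesis of the original theorem is not needed if the formula is read in $[0,\infty]$.

## I. Introduction

This note is about the error made when a distributed parameter system is replaced by a smaller one. The systems considered are exponentially semistable: each free trajectory settles at an equilibrium, which may differ from one trajectory to another. Heat flow in an insulated body is the standard example. The usual controllability Gramian of such a system can diverge, so it cannot be used to compute $\mathcal H_2$-norms.

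For network systems, Cheng, Kawano and Scherpen [2] overcame this by subtracting the limit of the flow inside the Gramian integral. Cheng and Scherpen [3], [4] developed the idea for general finite-dimensional semistable systems. Ziemann and Zhou [1] carried it to Hilbert space. Their main result, [1, Theorem 5.6], is an exact error formula for reductions that intertwine the generators and preserve the equilibria. Theirs is the only proof in this generality that we know of. It rests on four preliminary results of their paper and on a lumpability theorem of Atay and Roncoroni [5].

Our contribution is a proof that uses none of those five results. It needs no exponential bound in operator norm, because a bound of order $1/t$ suffices and is immediate from uniform boundedness. It also never differentiates the integrand of the Gramian: a single difference quotient gives the Lyapunov equation directly in operator form.

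The tools themselves are classical. Applying uniform boundedness to a weighted semigroup is a familiar device of stability theory [6, Section V.1]. The time-shift identity behind our difference quotient is known for ordinary Gramians, for instance in the theory of Ornstein–Uhlenbeck processes [7, Section 4]. The expression for the difference of the impulse responses and the final use of monotone convergence are retained from [1].

## II. Problem Setting

We compare a system and its reduced model,

$$
\dot x=Ax+Bu,\qquad y=Cx, \tag{$\Sigma$}
$$

$$
\dot v=\hat Av+\hat Bu,\qquad \hat y=\hat Cv. \tag{$\hat\Sigma$}
$$

The standing assumptions are those of [1]. The operators $A$ and $\hat A$ generate $C_0$-semigroups $S(t)$ and $\hat S(t)$ on separable Hilbert spaces $X$ and $V$. The input space $U$ and output space $Y$ are Hilbert spaces of any dimension, and $B,C,\hat B,\hat C$ are bounded.

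The trace of a bounded positive semidefinite operator $H$ is $\operatorname{tr}H=\sum_i\langle He_i,e_i\rangle\in[0,\infty]$, which does not depend on the orthonormal basis $(e_i)$. Writing

$$
g(t)=CS(t)B-\hat C\hat S(t)\hat B
$$

for the difference of the impulse responses, the model error is defined by

$$
\|\Sigma-\hat\Sigma\|_{\mathcal H_2}^2=\int_0^\infty \operatorname{tr}\big(g(t)g(t)^*\big)\,dt .
$$

Apart from monotone convergence, we use three textbook facts. For the last two, see [6, Chapter II] and [8, Chapter 2].

- **(F1)** A pointwise bounded family of bounded operators on a Banach space is bounded in norm (Banach–Steinhaus). In particular, the pointwise limit of a sequence of bounded operators is a bounded operator.
- **(F2)** The domain $D(A)$ of a generator is dense. For $x\in D(A)$, the orbit $S(t)x$ is the unique continuously differentiable, $D(A)$-valued solution of $\dot\xi=A\xi$, $\xi(0)=x$. In particular, $S(t)$ fixes each element of $\ker A$.
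- **(F3)** On a Hilbert space, $S(t)^*$ is a $C_0$-semigroup with generator $A^*$.

## III. Semistability

We use the notion of semistability from [1, Definition 3.1].

**Definition 3.1.** The semigroup $S(t)$ is *exponentially semistable* if to each $x\in X$ there correspond $x_e\in\ker A$ and $M,\mu>0$ with

$$
\|S(t)x-x_e\|\le Me^{-\mu t}\|x-x_e\|,\qquad t\ge0 .
$$

Both $M$ and $\mu$ may depend on $x$. For such a semigroup, put

$$
S_\infty x=\lim_{t\to\infty}S(t)x=x_e,\qquad T(t)=S(t)-S_\infty .
$$

**Lemma 3.2.** *If $S(t)$ is exponentially semistable, then $S_\infty$ is a bounded linear operator, and there is a constant $K$ such that for all $s,t\ge0$*

$$
\|T(t)\|\le \frac{K}{1+t},\qquad S(s)T(t)=T(s+t). \tag{1}
$$

*Proof.* As the pointwise limit of the sequence $S(n)$, the map $S_\infty$ is linear and bounded by (F1). For each fixed $x$,

$$
\|(1+t)T(t)x\|\le M(1+t)e^{-\mu t}\|x-x_e\|
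$$

is bounded in $t$. Applying (F1) to the family $(1+t)T(t)$ gives the estimate. Finally, $S_\infty$ maps into $\ker A$, so $S(s)S_\infty=S_\infty$ by (F2), which gives the identity. ∎

The weight $1+t$ grows more slowly than every exponential. This is why no common rate $\mu$ has to be found.

## IV. The Gramian

Let $S(t)$ be exponentially semistable and set

$$
W(t)=T(t)BB^*T(t)^* .
$$

By (1) and (F3), the factors are uniformly bounded and strongly continuous. Hence $W(t)x$ is continuous in $t$ for each $x$. Moreover, $\|W(t)\|\le K^2\|B\|^2(1+t)^{-2}$. The following improper Riemann integral therefore converges absolutely and defines a positive semidefinite operator of norm at most $K^2\|B\|^2$.

**Definition 4.1.** The *semistability Gramian* is the operator

$$
P_\infty x=\int_0^\infty W(t)x\,dt,\qquad x\in X .
$$

Taking inner products shows that this is the operator defined by a Pettis integral in [1, Definition 4.1].

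Bounded operators pass through the integral. So for any bounded $R$ from $X$ to a Hilbert space $Z$, and any $z\in Z$,

$$
RP_\infty R^*z=\int_0^\infty \big(RT(t)B\big)\big(RT(t)B\big)^*z\,dt . \tag{2}
$$

We use (2) twice. The first use gives the Lyapunov equation.

**Theorem 4.2.** *Let $S(t)$ be exponentially semistable and $B$ bounded. For every $x\in D(A^*)$ we have $P_\infty x\in D(A)$ and*

$$
AP_\infty x+P_\infty A^*x=-(I-S_\infty)BB^*(I-S_\infty)^*x . \tag{3}
$$

*Proof.* Take $R=S(s)$ in (2), with $s>0$. By (1),

$$
S(s)P_\infty S(s)^*x=\int_0^\infty W(s+t)x\,dt=P_\infty x-\int_0^sW(t)x\,dt .
$$

Subtract both sides from $S(s)P_\infty x$, divide by $s$ and rearrange:

$$
\frac{S(s)-I}{s}\,P_\infty x=-S(s)P_\infty\,\frac{S(s)^*x-x}{s}-\frac1s\int_0^sW(t)x\,dt .
$$

Let $s\downarrow0$. The quotient $(S(s)^*x-x)/s$ tends to $A^*x$ by (F3), while $S(s)$ stays bounded and tends strongly to $I$. The right side thus converges to $-P_\infty A^*x-W(0)x$. By the definition of the generator, $P_\infty x\in D(A)$ and $AP_\infty x$ equals this limit. Since $T(0)=I-S_\infty$, this is (3). ∎

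## V. Model Reduction and Error Estimates

The reductions in question are those of [1, Definition 5.1].

**Definition 5.1.** An *invariant model reduction* $(\pi,\sigma,\hat A)$ consists of a bounded surjection $\pi:X\to V$, a bounded operator $\sigma:V\to X$, and a generator $\hat A$ on $V$ such that $\pi x\in D(\hat A)$ and $\hat A\pi x=\pi Ax$ whenever $x\in D(A)$. One sets $\hat B=\pi B$ and $\hat C=C\sigma$.

The second use of (2) gives the main theorem.

**Theorem 5.2.** *Let $A$ generate an exponentially semistable $C_0$-semigroup on a separable Hilbert space, and let $B$ and $C$ be bounded. Let $(\pi,\sigma,\hat A)$ be an invariant model reduction with $\sigma\pi x=x$ for all $x\in\ker A$. Then, as an equality in $[0,\infty]$,*

$$
\|\Sigma-\hat\Sigma\|_{\mathcal H_2}=\sqrt{\operatorname{tr}\Big(C(I-\sigma\pi)P_\infty(I-\sigma\pi)^*C^*\Big)}, \tag{4}
$$

*and the Gramian $P_\infty$ satisfies (3) on $D(A^*)$.*

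*Proof.* The last assertion is Theorem 4.2.

For $x\in D(A)$, the function $v(t)=\pi S(t)x$ is a continuously differentiable solution of $\dot v=\hat Av$, $v(0)=\pi x$. By (F2), $\pi S(t)=\hat S(t)\pi$ on $D(A)$, and hence on $X$ by density.

Put $E=C(I-\sigma\pi)$. It vanishes on $\ker A$, so $ES_\infty=0$. Therefore

$$
g(t)=CS(t)B-C\sigma\pi S(t)B=ES(t)B=ET(t)B .
$$

Let $(e_i)$ be an orthonormal basis of the closure of $EX$. It is at most countable because $X$ is separable. Both $E^*$ and $g(t)^*$ vanish on $(EX)^\perp$, so the traces below may be computed with $(e_i)$. Taking $R=E$ in (2) and using monotone convergence,

$$
\operatorname{tr}(EP_\infty E^*)
=\sum_i\int_0^\infty\|g(t)^*e_i\|^2\,dt
=\int_0^\infty\operatorname{tr}\big(g(t)g(t)^*\big)\,dt .
$$

This is (4). ∎

Theorem 5.6 of [1] is this statement under the additional hypothesis that $(I-\sigma\pi)S(t)$ is Hilbert–Schmidt. If that hypothesis includes $t=0$, then $E$ is Hilbert–Schmidt and the error is finite, since

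$$
\operatorname{tr}(EP_\infty E^*)\le\|P_\infty\|\operatorname{tr}(EE^*).
$$

The proof is now complete. The two subsections below illustrate the result.

### A. Worked Example for the Heat Equation

Let $(\phi_n)_{n\ge0}$ be an orthonormal basis of $X$. Let $A$ be self-adjoint with $A\phi_n=-\lambda_n\phi_n$, where $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$. Take $C=I$ and $B\phi_n=b_n\phi_n$ for a bounded sequence $(b_n)$. Let $V$ be the span of $\phi_0,\dots,\phi_N$, let $\pi$ be the orthogonal projection onto $V$, let $\sigma$ be the inclusion, and put $\hat A=A|_V$.

Theorem 5.2 applies, and $S_\infty$ is the orthogonal projection onto the span of $\phi_0$. For $n\ge1$, put $x=\phi_n$ in (3) and take the inner product with $\phi_n$. This gives $2\lambda_n\langle P_\infty\phi_n,\phi_n\rangle=|b_n|^2$, so

$$
\|\Sigma-\hat\Sigma\|_{\mathcal H_2}^2=\sum_{n>N}\frac{|b_n|^2}{2\lambda_n}.
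$$

For the insulated bar of unit length with $B=I$, we have $\lambda_n=n^2\pi^2$, where $\pi$ now denotes the number. The squared error is then $\sum_{n>N}(2\pi^2n^2)^{-1}$. This corrects the value displayed in [1, Section V-A], which omits the factor $1/2$ and the square on the norm.

Two other choices show that the Hilbert–Schmidt property of $(I-\sigma\pi)S(t)$ for $t>0$ does not decide whether the error is finite.

- For $\lambda_n=n$ and $b_n=1$, the property holds for every $t>0$, but the error is infinite.
- For $\lambda_n=1$ $(n\ge1)$ and $b_n=1/(n+1)$, it fails for every $t$, but the error is finite.

### B. A Computational Perspective

Equation (3) can have many bounded solutions, but all of them give the same value in (4). The argument is the one used in [3, Theorem 1] and [1, Lemma 4.4].

**Corollary 5.3.** *Under the hypotheses of Theorem 5.2, let $P$ be a bounded operator on $X$ such that*

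$$
\langle Px,A^*z\rangle+\langle PA^*x,z\rangle=-\langle W(0)x,z\rangle,\qquad x,z\in D(A^*).
$$

*Then (4) holds with $P$ in place of $P_\infty$.*

*Proof.* By (3), $P_\infty$ satisfies the same equation. Put $\Delta=P-P_\infty$. For $x,z\in D(A^*)$, (F2) and (F3) then show that $\langle\Delta S(t)^*x,S(t)^*z\rangle$ has derivative zero. By density, $\Delta=S(t)\Delta S(t)^*$ for all $t\ge0$. Since $S(t)\to S_\infty$ in norm by (1), we get $\Delta=S_\infty\Delta S_\infty^*$. As $ES_\infty=0$, it follows that $EPE^*=EP_\infty E^*$. ∎

The projection step of the procedure in [1, Section V-B] can therefore be skipped, and $A$ need not be self-adjoint.

## VI. Discussion and Conclusion

The theorem of Ziemann and Zhou follows from Lemma 3.2 and two substitutions in (2). The choice $R=S(s)$ gives the Lyapunov equation, and $R=C(I-\sigma\pi)$ gives the error formula. The table shows what has been removed at each stage.

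| Stage | Proof in [1] | Proof here |
|---|---|---|
| Decay | Cauchy estimate in operator norm, bound on the equilibria, exponential estimate (Lemma 3.2, Theorem 3.4) | Uniform boundedness with weight $1+t$ |
| Existence of $P_\infty$ | Truncated Gramians and a further use of uniform boundedness (Lemma 4.2) | Absolute convergence |
| Lyapunov equation | Differentiation of the integrand, integrability of the derivative, evaluation of two integrals, passage from weak to operator form (Theorem 4.3) | One difference quotient |
| $\pi S(t)=\hat S(t)\pi$ | Lumpability theorem of [5] | Uniqueness for the Cauchy problem |
| Trace | Monotone convergence, under a Hilbert–Schmidt hypothesis | Monotone convergence alone |

The shorter argument also settles two points of detail. It allows $M$ and $\mu$ to depend on the initial state, as the definition does, whereas the proof of [1, Lemma 3.2] holds them fixed in a supremum over the unit sphere. It also proves explicitly the inclusion $P_\infty D(A^*)\subset D(A)$, which (3) requires.

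The intertwining assumption $\hat A\pi=\pi A$ is still used, once, to obtain $g(t)=ES(t)B$. The question of removing it, raised in [1], is not addressed here.
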